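# Local Repair Needs Spare Neurons: Rigidity and Identifiability Guarantees for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair of a neural network is local if it alters the output on only a tiny set of inputs. Methods that guarantee locality add neurons. We ask whether changing the existing weights could do as well, and prove that for typical deep ReLU networks it cannot. Take any wide network of fixed depth and bounded spectral norms, perturb its parameters by Gaussian noise of a fixed relative size, and suppose that a constant fraction of its paths are active. Let $N$ be the number of neurons, and let $s$ be the smallest probability, over a Gaussian input, with which any neuron is on or off. With high probability, unless $s$ is already negligible, every change of the parameters other than relabeling and rescaling neurons alters the output on at least an $(s/N)^{O(1)}$ fraction of the inputs. A fraction $s$ is always achievable. The change may be arbitrarily large and may involve all layers. It follows that a randomly initialized wide network is globally identifiable with probability tending to one, even from polynomially many random examples. The same method bounds the cost of local repair in other architectures.

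## 1 Introduction

When a trained network gives a wrong answer, we would like to correct that answer and keep the others. Fu and Li (2022) made this requirement, *locality*, a central goal of neural network repair. Their method REASSURE attaches a patch network that vanishes away from the faulty linear region. They justify the extra neurons by arguing that changes to weights act globally.

That argument is persuasive for a single weight. A repair algorithm, however, can move millions of weights at once and arrange for their effects to cancel outside a small set. Whether such cancellation is possible decides whether locality really requires a larger architecture. Three lines of work bear on the question.

1. *Repair within the architecture.* Editable training (Sinitsin et al., 2020), solver-based modification (Goldberger et al., 2020) and APRNN (Tao et al., 2023) change only parameters. They limit side effects through a loss or a norm on the parameter change, without guaranteeing that other outputs are preserved. Wurm (2026) places parameter repair in the polynomial and real hierarchies, which concerns finding a repair and not the existence of a local one.

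2. *Repair by extension.* REASSURE and the one-neuron patches of Huang et al. (2023) add units that respond to few inputs. They show what extra neurons can achieve, but not that they are needed.

3. *Identifiability.* Fefferman (1994) proved that a generic tanh network is determined by its function. For deep ReLU networks, Rolnick and Kording (2020), Phuong and Lampert (2020) and Bona-Pellissier et al. (2023) prove uniqueness under geometric conditions. Stock and Gribonval (2023) and Bona-Pellissier et al. (2022) treat finite samples and nearby parameters. Grigsby et al. (2023) and Grillo and Montúfar (2026) construct sets of identifiable parameters of positive measure. Grigsby et al. also report experiments suggesting that hidden symmetries become rare as width and input dimension grow.

None of this excludes a local edit. The edited network may be degenerate and far from the original. It may also disagree with the original around the very region boundaries from which the geometric proofs read off the weights.

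In this paper we exclude such edits. The key idea is that *the products of weights along paths are linearly independent over $\mathbb Q$, whereas the indicators of active paths take only the values 0 and 1*. This forces an edited network to reproduce the paths of the original one by one. Our contributions are as follows.

- We give a criterion for a set of inputs to determine a generic network among **all** networks of its architecture (Theorem 1).
- We verify the criterion for perturbations of arbitrary bounded networks. The most local weight edit turns out to be at most polynomially better than recycling the least used neuron (Theorems 2 and 3).
- We deduce global identifiability of randomly initialized deep networks, also from polynomially many random examples (Corollaries 1 and 2). To our knowledge, both statements are new.
- We bound the number of neurons and parameters that a local repair needs when the architecture may change (Theorems 4 and 5).

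## 2 Background

### 2.1 Deep Neural Networks

A network has input dimension $w_0=m$, hidden widths $w_1,\dots,w_L$ and output dimension $n\ge1$. We assume that $w_0,\dots,w_L\ge2$, and put $N=\sum_{\ell=0}^L w_\ell$ and $w=\min_{0\le\ell\le L}w_\ell$. Parameters $\theta=(W_\ell,b_\ell)_{\ell=1}^{L+1}$ define

$$h_0(x)=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad f_\theta=z_{L+1},$$

where $\sigma(t)=\max(t,0)$. For a hidden neuron $u$ we write $z_u$ for its preactivation, $b_u$ for its bias and $\ell(u)$ for its layer.

Permuting a hidden layer preserves $f_\theta$. So does multiplying the incoming parameters of a neuron by $c>0$ and dividing its outgoing weights by $c$. We write $\theta'\sim\theta$ if these operations turn $\theta$ into $\theta'$. We call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

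### 2.2 Linear Regions and Paths

Let $\chi_u(x)=\mathbf 1[z_u(x)>0]$. The vector $\chi(x)$ is the *activation pattern*, and the inputs with a given pattern form a *linear region*. A *path* $P=(u_1,\dots,u_L)$ picks one neuron in each hidden layer. Its indicator and its $n\times m$ weight matrix are

$$\chi_P=\prod_{\ell}\chi_{u_\ell},\qquad \omega_P=W_{L+1}[:,u_L]\;W_L[u_L,u_{L-1}]\cdots W_2[u_2,u_1]\;W_1[u_1,:].$$

On the region with pattern $\chi$, the network is an affine map with linear part

$$\sum_P\chi_P\,\omega_P\tag{1}$$

and constant term

$$b_{L+1}+\sum_{\ell=1}^L\ \sum_{(u_\ell,\dots,u_L)}\chi_{u_\ell}\cdots\chi_{u_L}\;W_{L+1}[:,u_L]\cdots W_{\ell+1}[u_{\ell+1},u_\ell]\;b_{u_\ell}.\tag{2}$$

This expansion is standard; see Stock and Gribonval (2023).

### 2.3 Problem Definition

Let the input $x$ be drawn from a distribution with a density.

**Definition 1 (Footprint).** The *footprint* of a repaired network $f'$ is $\Pr_x[f'(x)\ne f_\theta(x)]$. The smallest footprint of a weight edit is

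$$\rho(\theta)=\inf_{\theta'\not\sim\theta}\ \Pr_x[f_{\theta'}(x)\neq f_\theta(x)],$$

where $\theta'$ ranges over all real parameters of the same architecture.

A lower bound on $\rho$ applies to every architecture-preserving repair method, whatever its specification or running time. We compare $\rho$ with three measurable quantities:

$$s(\theta)=\min_u\min\{\Pr_x[z_u>0],\ \Pr_x[z_u\le0]\},\qquad \mu(\theta)=\max_u|\mathbb E_x z_u|,\qquad \alpha(\theta)=\mathbb E_x\prod_{\ell=1}^L r_\ell(x).$$

Here $u$ ranges over hidden neurons, and $r_\ell(x)$ is the fraction of active neurons in layer $\ell$. Thus $s$ is small when some neuron almost never switches, and $\alpha$ is the probability that a random path is active.

### 2.4 Perturbed Networks

**Definition 2 (Perturbed network).** Fix constants $L$, $\kappa\ge1$ and $\tau>0$. Suppose that $w\ge(\log N)^4$ and that $w_\ell\le\kappa w_{\ell-1}$ for $1\le\ell\le L$. Let $\theta^\circ$ be any parameters with spectral norms $\|W^\circ_\ell\|\le\kappa$ for $\ell\le L$. The *perturbed network* $\theta$ is obtained by adding independent $\mathcal N(0,\tau^2/w_{\ell-1})$ noise to every entry of $W^\circ_\ell$ and $b^\circ_\ell$, for $1\le\ell\le L+1$. Its inputs are $x\sim\mathcal N(0,I_m)$.

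The base $\theta^\circ$ may be a trained network, and $\tau$ may be any small constant. The choice $\theta^\circ=0$, $\tau=\sqrt2$ is He initialization with small random biases.

## 3 Our Approach

We first show how agreement of two functions forces agreement of their paths. We then show that the activation patterns of a perturbed network are varied enough for this argument.

### 3.1 Running Example

**Example 1.** Let $f(x)=\sqrt2\,\sigma(x_1)+\sigma(x_1+x_2)$, so that $\partial f/\partial x_1=\sqrt2\chi_1+\chi_2$. Suppose that another network with one hidden layer of two neurons agrees with $f$ on an open set $U$ meeting all four linear regions.

On $U$, the function $\sqrt2\chi_1+\chi_2$ lies in the span of the new indicators $\chi_1',\chi_2'$. This span is defined by rational equations and $\sqrt2$ is irrational, so it contains $\chi_1$ and $\chi_2$ separately. It has dimension at most two, so each $\chi_i'$ is a nonzero combination of $\chi_1$ and $\chi_2$. The only such combinations with values in $\{0,1\}$ are $\chi_1$ and $\chi_2$. The new neurons therefore switch exactly as the old ones do on $U$.

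**Example 2.** The network $\sigma(x_1+\varepsilon)-2\sigma(x_1)+\sigma(x_1-\varepsilon)$ has bounded weights, and each neuron is active about half of the time. Yet doubling its output weights changes it only on a thin slab. So no lower bound of the kind we seek holds for all networks. The obstacle here is that some combinations of activation bits are very rare.

### 3.2 Determining Sets

For depth $L$, the argument of Example 1 involves products of two path indicators. These are polynomials of degree $2L$ in the activation bits.

**Definition 3 (Determining set).** A measurable set $U$ is *$d$-determining* for $\theta$ if no nonzero multilinear real polynomial $p$ of degree at most $d$ satisfies $p(\chi(x))=0$ for almost every $x\in U$. Taking the infimum over the same polynomials, define

$$\eta_d(\theta)=\inf_{p\ne0}\ \Pr_x[p(\chi(x))\neq0].$$

Every set of probability greater than $1-\eta_d$ is $d$-determining.

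### 3.3 Steering Neurons

To bound $\eta_d$ we adapt the classical distance argument for Reed–Muller codes. Let $I$ index a monomial of top degree in $p$. However the bits outside $I$ are fixed, some setting of the bits in $I$ makes $p$ nonzero. We therefore need many places where the neurons in $I$ switch independently while all other neurons stay put.

Let $G_\ell=W_\ell-W_\ell^\circ$. For a neuron $u$ in layer $\ell$, its *steering direction* $a_u\in\mathbb R^m$ is row $u$ of $G_\ell\cdots G_1$. Moving the input along $a_u$ changes $z_u$ at a constant rate on average, and has almost no average effect on earlier neurons. A topological degree argument then produces a simultaneous crossing of the neurons in $I$. The random biases keep every other neuron away from that crossing.

The use of short moves to flip a unit is familiar from adversarial examples for random networks (Daniely and Schacham, 2020; Bartlett et al., 2021). Our directions do not depend on the input, which lets us convert crossings into a bound on measure.

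## 4 Theoretical Guarantees

All proofs are in the Appendix. In statements about perturbed networks, $N$ is sufficiently large, and the constants $c,C>0$ depend only on $L,\kappa,\tau$ and, where it appears, $d$.

### 4.1 Rigidity

**Theorem 1 (Rigidity).** Let $\theta$ be generic and let $U$ be $2L$-determining for $\theta$. If $\theta'$ has the same architecture and $f_{\theta'}=f_\theta$ on $U$, then $\theta'\sim\theta$. In particular, $\rho(\theta)\ge\eta_{2L}(\theta)$.

**Theorem 2 (Rich Activation Patterns).** Fix $d$. With probability at least $1-1/N$, a perturbed network has the following property: if $\alpha(\theta)\ge1/\kappa$ and $\mu(\theta)\le w^{1/8}$, then

$$\eta_d(\theta)\ \ge\ N^{-C}e^{-C\mu(\theta)^2}.$$

### 4.2 The Limit of Local Weight Editing

**Theorem 3 (Smallest Footprint).** With probability at least $1-2/N$, a perturbed network has the following property: if $\alpha(\theta)\ge1/\kappa$ and $s(\theta)\ge\exp(-w^{1/5})$, then

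$$\left(\frac{s(\theta)}N\right)^{C}\ \le\ \rho(\theta)\ \le\ s(\theta).$$

Moreover, no $\theta'\not\sim\theta$ then agrees with $f_\theta$ outside a single linear region, or outside a Euclidean ball of radius $\sqrt m/2$.

The upper bound holds for every generic network. So if $s<\exp(-w^{1/5})$, an edit with negligible footprint does exist. Under the hypothesis on $\alpha$, superpolynomially local weight edits therefore exist exactly when some neuron is almost always on or almost always off.

### 4.3 Identifiability

**Corollary 1 (Random Initialization).** If $\theta^\circ=0$, then $\rho(\theta)\ge\eta_{2L}(\theta)\ge N^{-C}$ with probability $1-o(1)$. In particular, $f_\theta$ determines $\theta$ up to $\sim$. If also $L\ge2$ and $w_0=\dots=w_L$, then $\rho(\theta)\le N^{-c}$ with probability $1-o(1)$.

**Corollary 2 (Random Tests Detect Every Edit).** Let $\theta$ have $D$ parameters and let $\rho=\rho(\theta)>0$. Draw $O(D^2\rho^{-1}\log(2/\rho))$ independent inputs. With probability at least $0.99$, every $\theta'$ of the same architecture that reproduces $f_\theta$ on these inputs satisfies $\theta'\sim\theta$.

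For the networks of Corollary 1, this sample has polynomial size.

### 4.4 Changing the Architecture

The next two results hold for any input distribution with a density. Theorem 2 supplies the bound on $\eta_{2L}$ for perturbed networks.

**Theorem 4 (No Reallocation).** Let $\theta$ be generic. A network with $L'\ge1$ hidden layers and footprint below $\eta_{2L}(\theta)$ has at least $L'(w_1\cdots w_L)^{1/L'}$ hidden neurons. If $w_1=\dots=w_L\ge3$, then up to $\sim$, the only such network with at most $L$ hidden layers and at most $Lw_1$ hidden neurons is $\theta$.

Now allow ReLU networks on arbitrary directed acyclic graphs, with a bias at each non-input node. Let $\dim f'$ be the number of weights and biases of $f'$ minus its number of hidden neurons.

**Theorem 5 (Parameter Overhead).** Let $\theta$ be generic and let $\widetilde x_1,\dots,\widetilde x_k\in\mathbb Q^m$ be distinct. For almost all targets $y_1,\dots,y_k\in\mathbb R^n$, every network $f'$ with $f'(\widetilde x_i)=y_i$ for all $i$ and footprint below $\eta_{2L}(\theta)$ satisfies

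$$\dim f'\ \ge\ \dim f_\theta+kn.$$

Conversely, any targets can be met with arbitrarily small footprint and $\dim f'\le\dim f_\theta+2m+3k(n+2)$. For $k=1$, three extra neurons suffice.

## 5 Discussion

### 5.1 Testing a Given Network

Theorem 1 needs neither Gaussian inputs nor a particular noise model. Draw $S$ inputs, and form the matrix whose columns are the monomials of degree at most $2L$ in the activation bits. If this matrix has full column rank with probability at least $1/2$, then every nonzero polynomial of that degree is nonzero on some sampled input with probability at least $1/2$. Hence $\eta_{2L}\ge1/(2S)$. For fixed depth, this gives a statistical test for the rigidity of a generic network that runs in time polynomial in $N$ and $S$.

### 5.2 Limitations

Our footprint counts every change of the output, however small, as the exact locality requirement of Fu and Li does. We do not exclude edits whose side effects are widespread but tiny. Genericity refers to real parameters, so the theorems make no claim about a fixed floating-point format. The depth is fixed, and the exponent $C$ grows rapidly with $L$ and $1/\tau$. The original network is fully connected.

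## 6 Conclusion

A typical deep ReLU network cannot absorb a local repair in its existing weights unless one of its neurons almost never switches. A few added neurons remove the obstruction entirely. This supports the decision to extend the architecture in REASSURE, and it yields global identifiability of random deep networks. Natural next steps are a version for approximate agreement and the correct dependence on depth.

## 7 Appendix

### 7.1 Proof of Theorem 1 (Rigidity)

Primes refer to the competing network. We write $\xi=(\xi_u)$ for a point of the Boolean cube, and reduce products of polynomials using $\xi_u^2=\xi_u$.

**Lemma 1.** Let $\theta$ be generic and let $U$ be $L$-determining. Let $f'$ be a ReLU network on any acyclic graph, with $f'=f_\theta$ on $U$. After removing a null set from $U$:

1. at every $x\in U$, the activation patterns of the two networks select the same affine map;
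2. the functions $\chi_P|_U$ are linearly independent, and they lie in the span of the indicators $\chi'_{P'}|_U$ of the paths of $f'$ from the first input to the first output.

*Proof.* Partition $U$ according to the pair of patterns $(\chi,\chi')$ and discard the null parts. Two affine maps that agree on a set of positive measure are equal, which proves part 1.

The $\chi_P$ are distinct monomials of degree $L$, so they are independent on $U$. Regard all indicators as $0/1$ vectors indexed by the finitely many parts. Let $V'$ be the real span of the $\chi'_{P'}$. By part 1 and the path expansions of both networks,

$$\sum_P\omega_P[1,1]\,\chi_P\in V'.$$

The orthogonal complement of $V'$ has a rational basis. For each vector $\lambda$ of that basis,

$$\sum_P\omega_P[1,1]\,\langle\lambda,\chi_P\rangle=0.$$

The numbers $\omega_P[1,1]$ are distinct monomials in the entries of $\theta$, so they are linearly independent over $\mathbb Q$. Hence every $\langle\lambda,\chi_P\rangle$ is zero, and $\chi_P\in V'$. ∎

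*Proof of Theorem 1.* Shrink $U$ as in Lemma 1.

*Step 1: the paths correspond.* Both networks have $w_1\cdots w_L$ paths. By Lemma 1, their indicators are two bases of the same space of functions on $U$. So for each path $P'$ we have $\chi'_{P'}=p(\chi)$ on $U$, for some nonzero polynomial

$$p(\xi)=\sum_P\lambda_P\prod_{u\in P}\xi_u.$$

The polynomial $p^2-p$ has degree at most $2L$ and vanishes at $\chi(x)$ for $x\in U$. Thus $p$ takes values in $\{0,1\}$ on the whole cube. Evaluating at the indicator vector of $P$ gives $\lambda_P\in\{0,1\}$. Evaluating at the all-ones vector gives $\sum_P\lambda_P\le1$. Hence $p$ is a single monomial.

We obtain a bijection $\pi$ of paths with $\chi'_{P'}=\chi_{\pi(P')}$ on $U$. By (1) and linear independence,

$$\omega'_{P'}=\omega_{\pi(P')}.\tag{3}$$

In particular, no weight of $\theta'$ is zero.

*Step 2: the neurons correspond.* Let $\operatorname{dist}(P,Q)$ be the number of layers in which two paths differ. Exactly $2^{\operatorname{dist}(P,Q)}$ paths lie in the set of neurons $P\cup Q$.

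For a path $R'\subseteq P'\cup Q'$, choose a path $S'$ with $R'\cup S'=P'\cup Q'$. Then $\chi'_{R'}\chi'_{S'}=\chi'_{P'}\chi'_{Q'}$. On $U$, both sides are monomials of degree at most $2L$ in $\chi$, so they are the same monomial. It follows that $\pi(R')\subseteq\pi(P')\cup\pi(Q')$.

Since $\pi$ is injective, it does not decrease any distance. It also preserves the sum of all distances, so it is an isometry. Every isometry of a product of complete graphs permutes the factors and relabels the vertices within each factor (Hammack et al., 2011, Chapter 6). Thus $\pi$ is induced by a bijection of neurons that sends layers to layers.

*Step 3: the layers keep their order.* The rows of $W_1$ are pairwise non-proportional, so the row space of $\omega_P$ determines the first neuron of $P$. The row space of $\omega'_{P'}$ depends only on the first neuron of $P'$. By (3), the first layers correspond.

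Take layers $i<j$ and four paths $P_{00},P_{01},P_{10},P_{11}$ that use two different neurons in each of these layers and agree elsewhere. Consider the ratio

$$\frac{\omega_{P_{00}}[1,1]\;\omega_{P_{11}}[1,1]}{\omega_{P_{01}}[1,1]\;\omega_{P_{10}}[1,1]}.$$

In any network with nonzero weights it equals $1$ when $j>i+1$. In the generic network $\theta$ it differs from $1$ when $j=i+1$. By (3), adjacent layers of $\theta$ correspond to adjacent layers of $\theta'$. So every layer keeps its position. After relabeling $\theta'$, we may assume that $\pi$ is the identity.

*Step 4: the weights agree up to scale.* By (3), the ratios of new to old weights have product $1$ along every route from an input to an output. Their product along a route from an input to a neuron $u$ is therefore a nonzero number $c_u$ that does not depend on the route. With $c=1$ at inputs and outputs,

$$W'_\ell[u,v]=c_u\,W_\ell[u,v]/c_v.$$

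*Step 5: the biases agree and the scales are positive.* Let $U_+$ consist of the points of $U$ at which some path is active. At such a point, in either network, a neuron is active exactly when it lies on an active path. Hence $\chi'=\chi$ on $U_+$.

Subtract the first coordinates of the two constant terms (2), viewed as polynomials in the same variables. The result is a polynomial $q$ of degree at most $L$ that is affine in the variables of each layer, with $q(\chi)=0$ on $U_+$. Its coefficient at $\xi_{u_\ell}\cdots\xi_{u_L}$ is a nonzero multiple of $b_{u_\ell}-b'_{u_\ell}/c_{u_\ell}$.

For every path $P$, the polynomial $q(\xi)\prod_{u\in P}\xi_u$ has degree at most $2L$ and vanishes at $\chi(x)$ for all $x\in U$. So $q$ vanishes at every point of the cube that has a nonzero bit in each layer. Since $w_\ell\ge2$, the nonzero vectors of $\{0,1\}^{w_\ell}$ affinely span $\mathbb R^{w_\ell}$. Therefore $q=0$, and $b'_u=c_ub_u$ for all $u$. Comparing (2) at any point of $U_+$ now gives $b'_{L+1}=b_{L+1}$.

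Induction over the layers gives $z'_u=c_uz_u$ on $U_+$. Every path is active somewhere in $U$, so for each $u$ there is a point of $U_+$ where both $z_u$ and $z'_u$ are positive. Thus $c_u>0$, and $\theta'\sim\theta$. ∎

### 7.2 Gaussian Estimates

Order the hidden neurons layer by layer. Let $g_u$ be row $u$ of $G_{\ell(u)}$, written as a column. Put $\Lambda_0=I$ and $\Lambda_\ell=G_\ell\cdots G_1$, so that $a_u=\Lambda_{\ell(u)-1}^\top g_u$. Put $J_0=I$ and

$$J_\ell(x)=\operatorname{diag}\big(\chi_u(x)\big)_{\ell(u)=\ell}\,W_\ell\,J_{\ell-1}(x).$$

This is the Jacobian of $h_\ell$ almost everywhere. For a function $\varphi$ on $\mathbb R^m$, write $\bar\varphi(v)=\mathbb E_x\varphi(x+v)$.

Let $\mathcal E$ be the event that $\|G_\ell\|\le\tau(2+\sqrt\kappa)$ for all $\ell\le L$. An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+\lambda$ with probability at most $e^{-\lambda^2/2}$ (Davidson and Szarek, 2001). Hence $\Pr[\mathcal E]\ge1-Le^{-w/2}$. On $\mathcal E$, the constant $K=(\kappa+\tau(2+\sqrt\kappa))^L$ bounds $\|\Lambda_\ell\|$, $\|J_\ell\|$, $|a_u|$ and the Lipschitz constants of all $h_\ell$ and $z_u$.

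An event is *overwhelming* if it fails with probability at most $N^{O(1)}e^{-\sqrt w}$. This is $N^{-\omega(1)}$, since $\sqrt w\ge\log^2N$. Whenever we condition on some parameters below, we assume that they obey the bounds implied by $\mathcal E$, since otherwise $\mathcal E$ fails.

We use four standard facts.

**(G1)** If $\varphi$ is $K$-Lipschitz, then $\Pr_x[\varphi-\mathbb E\varphi\ge\lambda]\le e^{-\lambda^2/(2K^2)}$.

**(G2)** Let $g\sim\mathcal N(0,\tau^2I_b/b)$ with $b\ge w$. Let $F$ be locally Lipschitz with $|\nabla F(g)|\le H(1+|g|)$. For $q=\sqrt w$,

$$\|F-\mathbb EF\|_{L^q}\le CHw^{-1/4}.$$

This follows from the Maurey–Pisier inequality $\|F-\mathbb EF\|_{L^q}\le C\tau\sqrt{q/b}\,\|\nabla F\|_{L^q}$ (Pisier, 1986). By Markov's inequality, $|F-\mathbb EF|=O(Hw^{-1/4})$ except with probability $e^{-\sqrt w}$.

**(G3)** For $\Sigma\succeq0$, the total variation and 2-Wasserstein distances between $\mathcal N(0,I)$ and $\mathcal N(0,I+\Sigma)$ are at most $\|\Sigma\|_F$. The first bound follows from Pinsker's inequality, and the second from the coupling $x\mapsto(I+\Sigma)^{1/2}x$.

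**(G4)** For a measurable set $Y$, we have $\Pr[x+v\in Y]^2\le e^{|v|^2}\Pr[x\in Y]$. This is Cauchy–Schwarz applied to the likelihood ratio.

### 7.3 The Response to Steering

Define

$$T_\ell(x)=\frac1{w_\ell}\operatorname{tr}\big(J_\ell(x)\Lambda_\ell^\top\big),\qquad \beta_\ell=\tau^2\,\mathbb E_xT_{\ell-1}(x).$$

Then $T_0=1$, and $|T_\ell|\le K^2$ on $\mathcal E$.

**Lemma 2.** With overwhelming probability, $\beta_\ell\ge\tau^{2\ell}\alpha(\theta)-o(1)$ for $1\le\ell\le L$.

*Proof.* Condition on the layers below $\ell$, and write $W_u^\circ$ for row $u$ of $W_\ell^\circ$ as a column. Then

$$T_\ell(x)=\frac1{w_\ell}\sum_{\ell(u)=\ell}\chi_u(x)Q_u(x),\qquad Q_u(x)=(W_u^\circ+g_u)^\top J_{\ell-1}(x)\Lambda_{\ell-1}^\top g_u.$$

For fixed $x$, the mean of $Q_u(x)$ over $g_u$ is $\tau^2T_{\ell-1}(x)$, and (G2) applies with $H=O(1)$. By Minkowski's inequality, the random variable

$$\mathbb E_x\frac1{w_\ell}\sum_{\ell(u)=\ell}\big|Q_u(x)-\tau^2T_{\ell-1}(x)\big|$$

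also has $L^q$ norm $O(w^{-1/4})$. It is therefore $o(1)$ with overwhelming probability, and it bounds $\mathbb E_x|T_\ell-\tau^2r_\ell T_{\ell-1}|$. Induction gives

$$\mathbb E_x\big|T_\ell-\tau^{2\ell}r_1\cdots r_\ell\big|=o(1).$$

Finally, $\mathbb E_x[r_1\cdots r_{\ell-1}]\ge\alpha(\theta)$. ∎

For a set $I=\{u_1<\dots<u_k\}$ of hidden neurons and $t\in\mathbb R^k$, put $v_I(t)=\sum_jt_ja_{u_j}$.

**Lemma 3.** Fix constants $d$ and $A$. With overwhelming probability, for all $I$ with $k=|I|\le d$, all $t\in\mathbb Z^k$ with $\|t\|_\infty\le Aw^{1/8}$, and all $i\le k$,

$$\big|\bar z_{u_i}(v_I(t))-\bar z_{u_i}(0)-\beta_{\ell(u_i)}t_i\big|\ \le\ K^2\sum_{j<i}|t_j|+1.$$

*Proof.* There are $N^{O(1)}$ choices of $(I,t,i)$, so it suffices to treat one. We first prove two estimates for a single neuron $u$ in layer $\ell$ and a fixed scalar $\lambda=O(w^{1/8})$.

Condition on the lower layers and on the other neurons of layer $\ell$. Then $\lambda a_u$ is a centered Gaussian vector with covariance

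$$\Sigma=\frac{\lambda^2\tau^2}{w_{\ell-1}}\Lambda_{\ell-1}^\top\Lambda_{\ell-1}.$$

Its rank is at most $w_{\ell-1}$, so $\|\Sigma\|_F=O(\lambda^2/\sqrt w)=O(w^{-1/4})$.

*Effect on other functions.* Let a vector $v$ and an $O(1)$-Lipschitz function $\varphi$ be determined by the conditioning. By (G3), the mean of $\bar\varphi(v+\lambda a_u)$ over $g_u$ is $\bar\varphi(v)+O(w^{-1/4})$. Its gradient in $g_u$ has norm $O(|\lambda|)$. By (G2), with overwhelming probability,

$$\bar\varphi(v+\lambda a_u)=\bar\varphi(v)+O(w^{-1/8}).\tag{4}$$

*Effect on $u$.* Put $\Delta(v)=\bar h_{\ell-1}(v)-\bar h_{\ell-1}(0)$. Then

$$\bar z_u(\lambda a_u)-\bar z_u(0)=\langle W_u^\circ,\Delta(\lambda a_u)\rangle+\Psi(g_u),\qquad \Psi(g)=\langle g,\Delta(\lambda\Lambda_{\ell-1}^\top g)\rangle.$$

The first term is $O(w^{-1/8})$, by (4) with $\varphi=\langle W_u^\circ,h_{\ell-1}\rangle$. For the second, Gaussian integration by parts and (G3) give

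$$\mathbb E\Psi=\lambda\tau^2\,\mathbb E_{x,g_u}T_{\ell-1}(x+\lambda a_u)=\beta_\ell\lambda+O(|\lambda|w^{-1/4}).$$

Also $|\nabla\Psi(g)|\le2K^2|\lambda||g|$. By (G2), with overwhelming probability,

$$\bar z_u(\lambda a_u)=\bar z_u(0)+\beta_\ell\lambda+O(w^{-1/8}).\tag{5}$$

Now consider $\bar z_{u_i}(v_I(t))$. For $j>i$, the function $z_{u_i}$ and the vectors $a_{u_1},\dots,a_{u_{j-1}}$ are determined by the conditioning for $u_j$. So (4) removes the terms $j=k,k-1,\dots,i+1$ of $v_I(t)$ in turn, with total error $o(1)$. The Lipschitz bound removes the terms $j<i$, with error at most $K^2\sum_{j<i}|t_j|$. Apply (5) to what remains. ∎

### 7.4 Proof of Theorem 2 (Rich Activation Patterns)

Put $\delta=N^{-2d-4}$ and $K_1=dK^2$. On $\mathcal E$, each function $t\mapsto z_u(x+v_I(t))$ with $|I|\le d$ is $K_1$-Lipschitz for the maximum norm.

Call $x$ *crowded for $I$* if there are a hidden neuron $u\notin I$ and a vector $t$ with $\|t\|_\infty\le\sqrt N$ such that

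$$|z_{u'}(x+v_I(t))|\le\delta\quad\text{for all }u'\in I\cup\{u\}.$$

**Lemma 4.** With probability at least $\Pr[\mathcal E]-4/N^2$, every nonempty $I$ with $|I|\le d$ satisfies $\Pr_x[x\text{ is crowded for }I]\le1/4$.

*Proof.* Condition on weights satisfying $\mathcal E$. This fixes all steering directions. Fix $x$, a set $I$ of size $k$, and $u\notin I$.

Each bias has density $O(\sqrt N)$. Exposing the biases in order shows that, for fixed $t$, all $k+1$ preactivations lie in $[-2\delta,2\delta]$ with probability $O(\delta\sqrt N)^{k+1}$. The set of $t\in[-\sqrt N,\sqrt N]^k$ for which this happens thus has expected volume $O(N^{k+1/2}\delta^{k+1})$.

If $u$ witnesses that $x$ is crowded, this set contains a cube of side $\delta/K_1$. By Markov's inequality and a union bound over $u$, the probability that $x$ is crowded is $O(N^{k+3/2}\delta)\le N^{d+2}\delta$.

Average over $x$, apply Markov's inequality again, and sum over at most $N^d$ sets $I$. The total failure probability is at most $4N^{2d+2}\delta=4/N^2$. ∎

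The next lemma is a form of the Poincaré–Miranda theorem.

**Lemma 5.** Let $\mathcal B=\prod_{i=1}^k[-R_i,R_i]$. Let $Z:\mathcal B\to\mathbb R^k$ be continuous, with $\pm Z_i\ge1$ on the face $t_i=\pm R_i$. For $0<\delta<1$, some connected component of $O=\{t:\|Z(t)\|_\infty<\delta\}$ is mapped onto $(-\delta,\delta)^k$.

*Proof.* We use the Brouwer degree (Deimling, 1985). The linear homotopy from $Z$ to the identity has no zero on $\partial\mathcal B$, so $\deg(Z,\operatorname{int}\mathcal B,0)=1$. The set $O$ is open and lies in the interior of $\mathcal B$. Finitely many of its components cover the compact set $Z^{-1}(0)$. By additivity, one of them, $O'$, has $\deg(Z,O',0)\ne0$. On $\partial O'$ we have $\|Z\|_\infty=\delta$, so the degree is the same at every point of $(-\delta,\delta)^k$. Each such point is therefore attained. ∎

*Proof of Theorem 2.* Put $c_0=\min(1,\tau^{2L})/(2\kappa)$, and fix an integer $M\ge2$ with $c_0M\ge2K^2+K_1+4$. With probability at least $1-1/N$, the event $\mathcal E$ and the conclusions of Lemmas 2–4 all hold, where we take $A=3M^d$.

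Fix such a network with $\alpha\ge1/\kappa$ and $\mu\le w^{1/8}$. Then $\beta_\ell\ge c_0$ for every $\ell$. Let $p\neq0$ be multilinear of degree $k\le d$. We may assume that $k\ge1$. Let $I=\{u_1<\dots<u_k\}$ index a monomial of top degree, and put $Y=\{x:p(\chi(x))\ne0\}$.

*Step 1: a box whose faces have the right signs.* Put

$$B=\lceil\mu+\sqrt{\log N}\rceil\le3w^{1/8},\qquad R_i=M^iB,\qquad \mathcal B=\prod_i[-R_i,R_i].$$

For large $N$, this box lies in $[-\sqrt N,\sqrt N]^k$. By (G1), with probability at least

$$1-2d\,(2M^dB+1)^d\,e^{-B^2/(2K^2)}\ \ge\ 3/4$$

over $x$, we have $|z_{u_i}(x+v_I(t))-\bar z_{u_i}(v_I(t))|\le B$ for all $i$ and all integer points $t\in\mathcal B$.

Take such an $x$ and any $t\in\mathcal B$ with $t_i=\pm R_i$. Round $t$ to an integer point of the same face and apply Lemma 3. This gives

$$\pm z_{u_i}(x+v_I(t))\ \ge\ c_0M^iB-\mu-2K^2M^{i-1}B-1-B-K_1\ \ge\ 1.$$

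By Lemma 4, with probability at least $1/2$ the input $x$ has this property and is not crowded for $I$. Call such an $x$ *good*.

*Step 2: a full subcube of patterns.* For good $x$, apply Lemma 5 to $Z(t)=(z_{u_i}(x+v_I(t)))_{i\le k}$, and let $O'$ be the resulting component. Since $x$ is not crowded, every neuron outside $I$ has $|z_u|>\delta$ on $O'$. Its sign there is constant, because $O'$ is connected.

Fixing these bits in $p$ leaves the coefficient of $\prod_{u\in I}\xi_u$ unchanged. So some setting of the bits in $I$ makes $p$ nonzero. Choose $t^*\in O'$ such that $Z(t^*)\in\{\pm\delta/2\}^k$ realizes that setting.

At $t^*$, every hidden preactivation has absolute value at least $\delta/2$. Hence $x+v_I(t)\in Y$ for all $t$ in a cube of side $\delta/(4K_1)$ that contains $t^*$ and lies in $\mathcal B$.

*Step 3: from slices to measure.* Averaging over $x$ and over $t\in\mathcal B$ gives a fixed $t$ with

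$$\Pr_x[x+v_I(t)\in Y]\ \ge\ \frac12\Big(\frac{\delta}{8K_1\sqrt N}\Big)^k\ \ge\ N^{-O(1)}.$$

Since $|v_I(t)|\le dKM^dB$, (G4) gives

$$\Pr_x[x\in Y]\ \ge\ N^{-O(1)}e^{-O(B^2)}\ \ge\ N^{-C}e^{-C\mu^2}.\qquad∎$$

### 7.5 Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3 (Smallest Footprint).* Almost surely $\theta$ is generic. With probability at least $1-2/N$, the event $\mathcal E$ holds and Theorem 2 applies with $d=2L+1$. On $\mathcal E$, (G1) gives

$$s\le e^{-\mu^2/(2K^2)}.\tag{6}$$

So $s\ge\exp(-w^{1/5})$ implies $\mu\le\sqrt2Kw^{1/10}\le w^{1/8}$. Theorems 1 and 2, together with (6), give

$$\rho\ \ge\ \eta_{2L}\ \ge\ \eta_{2L+1}\ \ge\ (s/N)^C.$$

For the upper bound, suppose first that $\Pr[z_u>0]=s$. Set the outgoing weights of $u$ to zero. The new parameters are not equivalent to $\theta$, and the output changes only where $z_u>0$.

Otherwise $\Pr[z_u\le0]=s$ for some $u$ in a layer $\ell$. Add $\varepsilon>0$ to $b_u$ and subtract $\varepsilon W_{\ell+1}[:,u]$ from $b_{\ell+1}$. The output is unchanged where $z_u>0$. Only finitely many parameters equivalent to $\theta$ have the same weights as $\theta$, since the permutation then fixes the scaling. Some $\varepsilon$ therefore gives inequivalent parameters. In both cases $\rho\le s$.

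A ball of radius $\sqrt m/2$ has Gaussian measure at most that of the centered ball, which is at most $e^{-m/4}$ by the chi-square tail bound. This is below $(s/N)^C$, so no edit is confined to such a ball.

Finally, we show that the complement of the region with a given pattern $\chi^*$ is $2L$-determining. Suppose that a nonzero $p$ of degree at most $2L$ vanishes at $\chi(x)$ for almost every $x$ in this complement. There are more than $2L$ hidden neurons, so $p$ is nonzero at two or more points of the cube. One of them differs from $\chi^*$ in some coordinate $u$. Then $p(\xi)(\xi_u-\chi_u^*)$ is nonzero, has degree at most $2L+1$, and vanishes at $\chi(x)$ for almost every $x$. This contradicts $\eta_{2L+1}>0$. Theorem 1 completes the proof. ∎

*Proof of Corollary 1 (Random Initialization).* We check the hypotheses of Theorem 2, enlarging $\kappa$ to at least $2\cdot4^L$.

For fixed $x$ and fixed lower layers, the bits of layer $\ell$ are independent fair coins. So all $r_\ell(x)\ge1/4$ except with probability $Le^{-w/8}$. By Markov's inequality, $\alpha\ge4^{-L}/2$ with probability $1-o(1)$.

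Put $V_\ell=(1+\mathbb E_x|h_\ell|^2)/w_\ell$, so that $V_0\le2$. Given the lower layers, the quantities $\mathbb E_xz_u^2$ in layer $\ell$ are independent nonnegative Gaussian quadratic forms. Each has mean $\tau^2V_{\ell-1}$ and variance at most twice its squared mean. Chebyshev's inequality gives $V_\ell\le1+2\tau^2V_{\ell-1}$ with probability $1-O(1/w)$. Thus all $V_\ell=O(1)$ with probability $1-o(1)$.

Given the lower layers, $\mathbb E_xz_u$ is a centered Gaussian of variance at most $\tau^2V_{\ell-1}$. Hence $\mu=O(\sqrt{\log N})$ with probability $1-o(1)$. The proof of Theorem 2 uses its hypothesis on $\mu$ only through $B=O(w^{1/8})$. That bound holds here, so the proof applies with a larger constant $A$. Together with Theorem 1, it gives the lower bound.

For the upper bound, with probability $1-o(1)$ every first-layer neuron has

$$\mathbb E_x\sigma(z_u)\ \ge\ |g_u|/\sqrt{2\pi}-|b_u|\ \ge\ \tau/4.$$

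Given such a first layer, the second-layer means are independent centered Gaussians of variance at least $\tau^4/16$. So $\mu\ge c\sqrt{\log N}$ with probability $1-o(1)$. Now use (6) and $\rho\le s$. ∎

*Proof of Corollary 2 (Random Tests Detect Every Edit).* The sets $\{x:f_{\theta'}(x)\ne f_\theta(x)\}$ have $D$ real parameters, and membership takes $O(D)$ arithmetic operations and comparisons. Their VC dimension is therefore $O(D^2)$ (Goldberg and Jerrum, 1995). For a class of VC dimension $V$, a sample of size $O(V\rho^{-1}\log(2/\rho))$ meets every member of measure at least $\rho$, with probability at least $0.99$ (Blumer et al., 1989). By Definition 1, this covers every $\theta'\not\sim\theta$. ∎

### 7.6 Proofs of Theorems 4 and 5

*Proof of Theorem 4 (No Reallocation).* By Lemma 1, the competing widths satisfy $w'_1\cdots w'_{L'}\ge w_1\cdots w_L$. The inequality of arithmetic and geometric means gives the first claim.

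For equal widths $w_1\ge3$, the function $L'\mapsto L'w_1^{L/L'}$ is strictly decreasing on $[1,L]$. A competitor with at most $Lw_1$ hidden neurons must therefore have $L'=L$. Equality in the inequality of means forces all its hidden widths to equal $w_1$. Theorem 1 then applies. ∎

*Proof of Theorem 5 (Parameter Overhead).* Rescale the hidden neurons of $f'$ so that all their biases lie in $\{0,\pm1\}$. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the parameters of $f'$. Its transcendence degree is at most $\dim f'$.

Let $U$ be the agreement set, shrunk as in Lemma 1. For $x\in U$, the entries of (1) and (2) at $\chi(x)$ lie in $\mathbb K$. These entries are polynomials of degree at most $L$ in $\chi$, and the monomials are linearly independent $0/1$ functions on $U$. Solving a rational linear system shows that all coefficients in (1) and (2) lie in $\mathbb K$.

These coefficients and the hidden biases of $\theta$ determine every weight of $\theta$ by successive division, starting from the output layer. The coefficients therefore generate a subfield of $\mathbb Q(\theta)$ of transcendence degree at least $\dim f_\theta$.

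Since $\widetilde x_i$ is rational, the coordinates of $y_i=f'(\widetilde x_i)$ also lie in $\mathbb K$. For almost all targets, these $kn$ numbers are algebraically independent over $\mathbb Q(\theta)$. Hence $\dim f'\ge\dim f_\theta+kn$.

For the converse, choose $a\in\mathbb R^m\setminus\{0\}$ so that the numbers $\langle a,\widetilde x_i\rangle$ are distinct. Put $\psi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ and

$$f'(x)=f_\theta(x)+\sum_{i=1}^k\big(y_i-f_\theta(\widetilde x_i)\big)\,\psi\big(\langle a,x-\widetilde x_i\rangle/\varepsilon\big).$$

For small $\varepsilon$ this meets all targets. It differs from $f_\theta$ only on $k$ slabs, whose probability tends to zero with $\varepsilon$.

Two neurons $\sigma(\pm\langle a,x\rangle)$ supply $\langle a,x\rangle$ and add $2m$ to the dimension. Each of the remaining $3k$ neurons adds $n+2$. For $k=1$, the three neurons of $\psi$ can read the input directly. ∎
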